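# ON THE PRICE OF ROBUSTNESS FOR THE MULTIDIMENSIONAL KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study knapsack problems with several capacity constraints. In each constraint, up to $\Gamma$ weights may exceed their nominal value by a fraction at most $\delta>0$, and every item is assumed to be a robust solution on its own. Monaci and Pferschy computed the worst-case ratio between the robust and the nominal optimum for one constraint. We compute it for every number $m$ of constraints. It equals $1/(1+m\lceil\delta\rceil)$ for $\Gamma=1$ and $1/(1+\lceil2\delta\rceil+(m-1)\lceil\delta\rceil)$ for $\Gamma\ge2$, and a similar formula holds when each constraint has its own parameters. We then allow any number of constraints, with each item appearing in at most $k\ge2$ of them. Here the ratio lies between $1/(2k\lceil\delta\rceil+1)$ and $1/((2k-1)\lceil\delta\rceil)$. We determine it exactly when $\Gamma=1$, when $\delta\le1$, and when $k$ is sufficiently large in terms of $\delta$. For $\Gamma\ge2$ and $\delta>\lceil\delta\rceil-1/2$, the lower value is attained if and only if a certain Steiner system exists.

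**Key words.** multidimensional knapsack problem, robust optimization, worst-case ratio, column-sparse packing

**AMS subject classifications.** 90C27, 90C17, 05C15, 05B05

## 1. Introduction

A solution computed from estimated data may become infeasible once the true data are revealed. Robust optimization guards against this by admitting only solutions that stay feasible over a prescribed set of scenarios. In the model of Bertsimas and Sim [4], the scenarios are those in which a limited number of coefficients of each constraint deviate. Protection costs profit, and the ratio between the robust and the nominal optimum is known as the *price of robustness*.

Monaci and Pferschy [14] found the worst-case value of this ratio for the knapsack problem. For problems with more constraints their theorems give only a bound, and they left such problems to future work. Our aim is to determine how the losses caused by different constraints combine.

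Let $N=\{1,\dots,n\}$ be a set of items, where item $j$ has profit $p_j>0$ and weights $w_{ij}\ge0$ for $i=1,\dots,m$. With all capacities scaled to one, the *Multidimensional Knapsack Problem* is

$$\max\Big\{\sum_{j\in N}p_jx_j\ :\ \sum_{j\in N}w_{ij}x_j\le1\ \ (i=1,\dots,m),\quad x\in\{0,1\}^n\Big\}.\tag{1.1}$$

We call the constraints *rows*, and say that item $j$ *belongs* to row $i$ if $w_{ij}>0$. An instance is *$k$-sparse* if each item belongs to at most $k$ rows. We write $w_i(S)=\sum_{j\in S}w_{ij}$, and likewise for other vectors.

## 2. The Uncertain Model

Each row $i$ has a real parameter $\delta_i>0$ and an integer budget $\Gamma_i\ge1$. Weight $w_{ij}$ may grow by up to $\overline w_{ij}$. As in [14], we assume

$$0\le\overline w_{ij}\le\delta_iw_{ij}\qquad\text{and}\qquad s_{ij}:=w_{ij}+\overline w_{ij}\le1.\tag{2.1}$$

We call $s_{ij}$ the *size* of $j$ in row $i$. Without the second assumption, the price of robustness can be arbitrarily close to zero even for one row [14]. A set $S$ is *robust in row $i$* if

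$$w_i(S)+\max\{\overline w_i(T):T\subseteq S,\ |T|\le\Gamma_i\}\le1,$$

and it is *robust* if this holds for all rows. Let $z$ be the optimal value of (1.1), and let $z^R$ be the largest profit of a robust set. Define

$$q_i=\lceil\delta_i\rceil,\qquad K_i=\begin{cases}1+\lceil\delta_i\rceil&\text{if }\Gamma_i=1,\\ 1+\lceil2\delta_i\rceil&\text{if }\Gamma_i\ge2.\end{cases}\tag{2.2}$$

For $\Gamma_i\ge2$ we have $K_i=2q_i$ if $\delta_i\le q_i-\frac12$, and $K_i=2q_i+1$ otherwise. We drop the index $i$ when all rows have the same parameters.

The main results of [14], Theorems 3.1 and 3.2 there, state that $\inf z^R/z=1/K$ for $m=1$. Later work on robust knapsack and related norm-constrained problems has been largely algorithmic; see, e.g., Monaci, Pferschy and Serafini [15] and Aleman Espinosa, Ibrahimpur and Swamy [1]. We know of no exact worst-case value for $m\ge2$.

Estimates can be derived from published results. Applying the partition of [14] one row at a time gives $z/z^R\le K^m$. Scaling the nominal optimum by $1/(1+\delta)$ and rounding a basic solution of the linear relaxation (see [11]) gives $z/z^R\le(m+1)(1+\delta)$. Sparse packing programs were studied by Pritchard and Chakrabarty [17], Bansal, Korula, Nagarajan and Srinivasan [2], Parekh [16], and Brubach, Sankararaman, Srinivasan and Xu [6]. After scaling by $1/(1+\lceil2\delta\rceil)$, the rounding theorem of [6] gives $z/z^R\le(2k+o(k))(1+\lceil2\delta\rceil)$ for $k$-sparse instances. For $k=2$, the underlying partition problem is related to weighted edge coloring; see Feige and Singh [9].

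We prove that with $m$ rows the worst-case value of $z/z^R$ is exactly

$$\max_h\Big\{K_h+\sum_{i\ne h}q_i\Big\}.$$

Thus the losses add up, and only one row contributes its full single-constraint value. For $k$-sparse instances with $k\ge2$ and common parameters $\delta,\Gamma$, the worst-case value lies between $(2k-1)q$ and $2kq+1$. We find it exactly in the following cases.

| Uncertainty | Range of $k$ | Worst-case value of $z/z^R$ |
|---|---|---|
| $\Gamma=1$ or $\delta\le\frac12$ | $k\ge2$ | $(2k-1)q$ |
| $\Gamma\ge2$, $\delta\le q-\frac12$ | $k>7q$ | $(2k-1)q$ |
| $\Gamma\ge2$, $\delta>q-\frac12$ | $k\ge k_0(q)$, where $k_0(1)=2$ | $2kq+1$ if $2q+1$ divides $k(k-1)$, and $2kq$ otherwise |

For example, take $\delta=1$ and $\Gamma\ge2$. The rounding estimates above are $2m+2$ and $6k+o(k)$, while the true values are $m+2$ and either $2k$ or $2k+1$.

Section 3 treats a given number of rows. Section 4 treats sparse instances, first by general bounds and then case by case. Section 5 gives some extensions and the cases that remain open.

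## 3. Worst-Case Price of Robustness with $m$ Constraints

Fix $m$ and the parameters $\delta_i,\Gamma_i$. Let $R$ be the infimum of $z^R/z$ over all instances satisfying (2.1).

Throughout the paper, $M$ denotes the item set of an optimal solution of (1.1). If $M$ can be partitioned into $\ell$ robust sets, then $z^R\ge z/\ell$. All our lower bounds are proved in this way. Note that $s_i(M)\le1+\delta_i$, and that a set of total size at most one in a row is robust in that row.

For upper bounds, we say that two items *conflict* if they do not form a robust pair. Suppose that $\ell$ items of unit profit fit together nominally and conflict pairwise. Then $z^R/z=1/\ell$. We create conflicts with two kinds of rows, both having $\overline w_{ij}=\delta_iw_{ij}$.

- A *star row* has $q_i$ *centers* of weight $1/(1+\delta_i)$ and any number of *leaves* of a small weight $\varepsilon>0$. Since $q_i<1+\delta_i$, all of them fit nominally. A center has size one, so it conflicts with every other item of the row.
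- A *clique row* has at most $K_i$ items, each of weight $1/K_i$. A pair has robust weight $(2+\delta_i)/K_i>1$ if $\Gamma_i=1$, and $(2+2\delta_i)/K_i>1$ if $\Gamma_i\ge2$. So all its pairs conflict.

Both kinds of rows satisfy (2.1). The next lemma says that the conflicts caused by any row are covered by a mixture of these two patterns.

**LEMMA 3.1.** *Let $V$ be a partition of $M$ into groups, and let $i$ be a row. There are disjoint $A_i,B_i\subseteq V$ with*

$$|A_i|+\lfloor|B_i|/2\rfloor\le q_i,\qquad|A_i|+|B_i|\le K_i,$$

*and the following property. If the union of two groups is not robust in row $i$, then one of them is in $A_i$ or both are in $B_i$.*

*Proof.* We omit the index $i$. Number the groups so that their nominal weights in the row satisfy $W_1\ge W_2\ge\cdots$. These weights sum to at most one. We append empty groups as needed, and discard them from $A$ and $B$ at the end.

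For $\Gamma=1$, take $A=\{1,\dots,q\}$ and $B=\emptyset$. If $q<a<b$, the union of groups $a$ and $b$ has robust weight at most

$$W_a+W_b+\delta W_a\le W_a+W_b+W_1+\dots+W_q\le1.$$

For $\Gamma\ge2$, observe that $\sum_{g=1}^{K+1}(W_g+W_{K+2-g})\le2$. Hence some $g$ satisfies

$$W_g+W_{K+2-g}\le\frac2{K+1}\le\frac1{1+\delta},$$

and by symmetry we may assume $g\le K+2-g$. Take $A=\{1,\dots,g-1\}$ and $B=\{g,\dots,K+1-g\}$. Then $2|A|+|B|=K$, which gives both cardinality bounds because $\lfloor K/2\rfloor=q$.

If groups $a<b$ lie outside $A$ and are not both in $B$, then $a\ge g$ and $b\ge K+2-g$. Their union therefore has size at most one. □

**THEOREM 3.2.** *For all $m\ge1$, all $\delta_i>0$ and all integers $\Gamma_i\ge1$,*

$$R=\frac1{\displaystyle\max_{1\le h\le m}\Big\{K_h+\sum_{i\ne h}\lceil\delta_i\rceil\Big\}}.$$

*In particular, for common parameters,*

$$R=\frac1{1+m\lceil\delta\rceil}\quad\text{if }\Gamma=1,\qquad R=\frac1{1+\lceil2\delta\rceil+(m-1)\lceil\delta\rceil}\quad\text{if }\Gamma\ge2.$$

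*Proof.* Let $\ell$ denote the maximum in the denominator.

For the upper bound, let $h$ attain this maximum. Take disjoint item sets $C$ and $Q_i$ $(i\ne h)$ with $|C|=K_h$ and $|Q_i|=q_i$. Row $h$ is a clique row on $C$. Each row $i\ne h$ is a star row with centers $Q_i$ and all other items as leaves. The $\ell$ items conflict pairwise, so $R\le1/\ell$.

For the lower bound we use merging, as in [14], but allow any two groups to merge. Start from the partition of $M$ into singletons, and merge two groups whenever their union is robust. Let $V$ be the final partition. We show that $|V|\le\ell$.

Apply Lemma 3.1 to each row, and put $V'=V\setminus\bigcup_iA_i$. If $|V'|\le1$, then $|V|\le1+\sum_iq_i\le\ell$. Otherwise, since no merge is possible, every pair of groups in $V'$ lies in some $B_i$. Put $c_i=|B_i\cap V'|$, and now let $h$ be an index with $c_h$ largest. Then $c_h\ge2$.

There are $c_h(|V'|-c_h)$ pairs in $V'$ with exactly one member in $B_h$. Each of them lies in some $B_i$ with $i\ne h$. Such a set $B_i$ contains at most $\lfloor c_i/2\rfloor\lceil c_i/2\rceil\le c_h\lfloor c_i/2\rfloor$ of these pairs. Dividing by $c_h$ gives $|V'|\le c_h+\sum_{i\ne h}\lfloor c_i/2\rfloor$. Hence

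$$|V|\le(|A_h|+c_h)+\sum_{i\ne h}\big(|A_i|+\lfloor c_i/2\rfloor\big)\le K_h+\sum_{i\ne h}q_i\le\ell.\qquad\square$$

For $m=1$ we recover both theorems of [14]. The formula has the same form as the Ramsey number for matchings of Cockayne and Lorimer [7], and our worst-case instance follows their extremal coloring.

## 4. Worst-Case Price of Robustness for Sparse Instances

From now on, all rows have the same parameters $\delta$ and $\Gamma$, and $k\ge2$. Let $R_k$ be the infimum of $z^R/z$ over all $k$-sparse instances satisfying (2.1), with any number of rows.

### 4.1. General Bounds

Merging does not preserve sparsity, so we need a different way to partition $M$. We build a graph whose independent sets are robust, using McNaughton's wrap-around rule [13].

Fix a row $i$. Since $s_i(M)\le q+1$, the items of $M$ in this row can be laid out in $[0,q+1)$ as consecutive half-open intervals of lengths $s_{ij}$. Reduce modulo one. Each item becomes an *arc*, with a designated starting point, on a circle of length one. Every point of the circle lies in at most $q+1$ arcs.

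Draw an edge from $j$ to $j'\ne j$ whenever the starting point of $j$ lies in the arc of $j'$. Let $G$ be the multigraph on $M$ formed by the edges of all rows. Directions are ignored when we speak of neighbors, cliques and colorings. The construction has two properties.

- **(G1)** An item has at most $q$ outgoing edges in each of its rows.
- **(G2)** Two items are joined by an edge of row $i$ if and only if their arcs in that row intersect.

For the "if" part of (G2), move backward from a common point until the first of the two starting points is reached. This point lies in both arcs. Disjoint arcs have total length at most one, so every independent set of $G$ is robust.

**THEOREM 4.1.** *For all $\delta>0$, $\Gamma\ge1$ and $k\ge2$,*

$$\frac1{2kq+1}\le R_k\le\frac1{(2k-1)q}.$$

*Proof.* For the upper bound we enlarge the integrality gap instance of [2]. Take disjoint sets $Q_1,\dots,Q_{2k-1}$ of $q$ items each. Row $i$ is a star row with centers $Q_i$ and leaves $Q_{i+1}\cup\dots\cup Q_{i+k-1}$, with indices taken modulo $2k-1$. Every item belongs to $k$ rows, and all $(2k-1)q$ items conflict pairwise.

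For the lower bound we use a standard coloring argument; compare [6, 10, 17]. By (G1), any $r$ vertices of $G$ span at most $kqr$ edges. One of them therefore has at most $2kq$ neighbors among the others. Removing such vertices one at a time, and coloring in reverse order, partitions $M$ into at most $2kq+1$ independent sets. □

### 4.2. The Cases $\Gamma=1$ and $\delta\le q-\frac12$

To reach the upper bound of Theorem 4.1, we insert items one at a time and count the classes that cannot receive the new item. This is in the spirit of iterative packing [16].

Fix $S\subseteq M$ and a row containing $r$ items of $S$. A *blocker* of one of these items $j$ is a set $T$ of the others such that $T\cup\{j\}$ is not robust in the row. Let $b_j$ be the largest number of pairwise disjoint blockers of $j$, and put $e_j=\max\{0,b_j-q\}$. Blockers are nonempty by (2.1), so $b_j\le r-1$. We call the row *star-like* for $S$ if at most $q$ of its items have $e_j>0$.

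**LEMMA 4.2.** *If $\Gamma=1$ or $\delta\le\frac12$, every row is star-like. If $\delta\le q-\frac12$, every row that is not star-like satisfies*

$$\sum_je_j\le\Big(q-\frac17\Big)r.$$

*Proof.* We may assume $r>q$.

Let $\Gamma=1$. A set avoiding the $q$ heaviest of the $r$ items is robust in the row, because its largest deviation is at most the total weight of those $q$ items. So for any other item $j$, each blocker contains one of the $q$ heaviest items, and $b_j\le q$.

Now let $\delta\le q-\frac12$. Number the items so that their sizes satisfy $s_1\ge\dots\ge s_r$. The total size is at most $q+\frac12$, and every blocker of $j$ has size greater than $1-s_j$. Let $A$ be a set of items other than $j$, and let $b$ be an integer with $|A|<b\le b_j$. Among $b$ disjoint blockers of $j$, at least $b-|A|$ avoid $A$. Hence

$$s(A)+s_j+(b-|A|)(1-s_j)<q+\tfrac12.\tag{4.1}$$

Suppose that $j>q$ and $b_j\ge2q$, and use (4.1) with $b=2q$. The choice $A=\emptyset$ gives $s_j>\frac12$, while $A=\{1,\dots,q\}$ gives $s_j<\frac12$. This contradiction shows that

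$$e_j\le q-1\qquad\text{for all }j>q.\tag{4.2}$$

For $q=1$ the row is therefore star-like, which settles the case $\delta\le\frac12$.

Assume now that $q\ge2$ and that the row is not star-like. Then some $j>q$ has $b_j\ge q+1$. Inequality (4.1) with $b=q+1$ and $A=\{1,\dots,q\}$ yields

$$s_1+\dots+s_q<q-\tfrac12.\tag{4.3}$$

If $r\le2q$, all items have $e_j\le q-1$. If $r=2q+1$, all items have $e_j\le q$, and (4.2) applies to more than half of them. The claim holds in both cases, so let $y=r-2q-1\ge1$.

Every item has $e_j\le q+y$. If $e_j\ge1$, then (4.1) with $A=\emptyset$ and $b=b_j$ gives

$$s_j>\varphi(e_j),\qquad\text{where }\ \varphi(e)=\frac{e-1/2}{e+q-1}.$$

The function $\varphi$ is concave on $[1,q+y]$, so the following two functions are convex there.

- The function $e-2q\varphi(e)$ vanishes at $e=1$ and $e=q$, and equals $y\big(1-\frac q{r-2}\big)\ge0$ at $e=q+y$.
- The function $e-(2q+y)\varphi(e)$ equals $-\frac y{2q}$ at $e=1$ and $-\frac y{2(r-2)}$ at $e=q+y$.

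Together with (4.2), this implies

$$e_j-2qs_j\le0\quad(j>q),\qquad e_j-2qs_j\le y\min\Big\{s_j,\ 1-\frac q{r-2}\Big\}\quad(j\le q).$$

These inequalities also hold when $e_j=0$. Summing them and using (4.3), we obtain

$$\sum_je_j\le q(2q+1)+y\min\Big\{q-\frac12,\ q-\frac{q^2}{r-2}\Big\}=qr-\max\Big\{\frac y2,\ \frac{q^2y}{r-2}\Big\}.$$

If $r\le3q$, then $y/(r-2)\ge1/(2q)$ shows that the maximum is at least $q/2\ge r/6$. If $r\ge3q+1$, then $y\ge q\ge2$. Hence $r\le3y+1\le7y/2$, and the maximum is at least $r/7$. □

**THEOREM 4.3.** *Let $k\ge2$. Suppose that $\Gamma=1$, or that $\delta\le\frac12$, or that $\delta\le q-\frac12$ and $k>7q$. Then*

$$R_k=\frac1{(2k-1)q}.$$

*Proof.* The upper bound is part of Theorem 4.1.

Put $\ell=(2k-1)q$. We show by induction on $|S|$ that every $S\subseteq M$ can be partitioned into $\ell$ robust classes, some possibly empty. Let $S\ne\emptyset$, and write $r_i$, $b_{ij}$, $e_{ij}$ for the quantities defined above in row $i$.

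Suppose that some $j\in S$ has $\sum_ib_{ij}<\ell$, where the sum runs over the rows of $j$. Partition $S\setminus\{j\}$ by induction. Row $i$ prevents at most $b_{ij}$ classes from receiving $j$, so some class can receive it.

It remains to show that such an item exists. If it does not, then

$$\sum_ie_{ij}\ge\ell-kq=(k-1)q>0\qquad\text{for every }j\in S.\tag{4.4}$$

Define charges

$$f_{ij}=\begin{cases}0&\text{if }e_{ij}=0,\\ e_{ij}+q+1&\text{if }e_{ij}>0\text{ and row }i\text{ is star-like},\\ \frac{7q}{7q-1}\,e_{ij}&\text{otherwise.}\end{cases}$$

A star-like row has at most $q$ nonzero charges, each equal to $b_{ij}+1\le r_i$. For the other rows we use Lemma 4.2. In both cases $\sum_jf_{ij}\le qr_i$. The total charge is therefore at most $kq|S|$.

On the other hand, every item $j$ has total charge greater than $kq$. If $j$ has a positive charge in a star-like row, then (4.4) gives a total of at least $(k-1)q+q+1$. Otherwise, by (4.4), some row is not star-like. Lemma 4.2 and the hypothesis then imply $k>7q$, and the total charge of $j$ is at least

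$$\frac{7q}{7q-1}(k-1)q>kq.$$

This contradicts the bound on the total charge. □

### 4.3. The Case $\Gamma\ge2$ and $\delta>q-\frac12$

Here $K=2q+1$, and clique rows can cause a larger loss than star rows. Suppose that all pairs of $\ell$ points are covered by blocks of size at most $K$, with each point in at most $k$ blocks. Taking one clique row per block shows that

$$R_k\le1/\ell.\tag{4.5}$$

A *Steiner system* $S(2,K,v)$ is a family of $K$-subsets of a $v$-set that covers every pair exactly once.

**THEOREM 4.4.** *Let $k\ge2$, $\Gamma\ge2$ and $\delta>q-\frac12$. If a Steiner system $S(2,2q+1,2kq+1)$ exists, then $R_k=1/(2kq+1)$. Otherwise $R_k\ge1/(2kq)$.*

*Proof.* In such a system each point lies in exactly $k$ blocks. The first claim thus follows from (4.5) and Theorem 4.1.

Assume that no such system exists, and put $\ell=2kq$. We color the graph $G$ of §4.1 with $\ell$ colors so that all color classes are robust. Call a clique of $G$ *full* if it has $\ell+1$ vertices.

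*Step 1: the structure of full cliques.* A full clique $U$ contains $kq|U|$ pairs, and by (G1) at most $kq|U|$ edges start in $U$. Hence every item of $U$ has exactly $q$ outgoing edges in each of its rows, and all these edges end in $U$. Moreover, each pair in $U$ is joined by exactly one edge.

Let $U_i$ be the set of items of $U$ in row $i$, and suppose that $U_i\ne\emptyset$. The arcs of $U_i$ have distinct starting points, since equal starting points produce two opposite edges.

These arcs cover every point $x$ of the circle at least $q$ times. Indeed, let $\theta$ be the first of their starting points at or after $x$. Besides the arc starting there, $q$ arcs of $U_i$ contain $\theta$. None of these starts in $[x,\theta]$, so all of them contain $x$.

Since no point is covered more than $q+1$ times, the arcs of row $i$ outside $U_i$ are pairwise disjoint. Consequently,

$$\text{every edge of a row that meets }U\text{ ends in }U.\tag{4.6}$$

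In particular, an item outside $U$ has at most $q$ neighbors through such a row, and all of them lie in $U$.

Distinct full cliques are disjoint. Indeed, a nonempty intersection $X$ spans $kq|X|$ edges, no two of which join the same pair, and this forces $|X|\ge\ell+1$. By (4.6), no row meets two full cliques.

*Step 2: coloring a full clique $U$.* If $U_i\ne\emptyset$, the edges of row $i$ form a simple graph on $U_i$ with $q|U_i|$ edges. Thus $|U_i|\ge2q+1$, and in case of equality this graph is complete. If equality held for all such rows, the sets $U_i$ would form the excluded Steiner system. So some row $h$ has $r:=|U_h|\ge2q+2$.

By a theorem of Erdős and Gallai [8], a simple graph on $r\ge2q+2$ vertices without $q+1$ disjoint edges has at most

$$\max\Big\{\binom{2q+1}2,\ \binom q2+q(r-q)\Big\}<qr$$

edges. Hence row $h$ has $q+1$ disjoint edges inside $U_h$. We select one of them, $\{u,v\}$, as follows.

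- If $q\ge2$, choose it with $s_{hu}+s_{hv}\le1$. This is possible because $s_h(M)\le q+1$.
- If $q=1$, choose the one of the two edges whose arcs have the shorter overlap.

Give $u$ and $v$ the same color, and give the other $\ell-1$ items of $U$ the remaining colors, one each. We do this for every full clique.

*Step 3: coloring the other items.* Let $H$ be obtained from $G$ by deleting all full cliques. For an item $j$ of $H$, let $t_j$ be the number of its rows that meet a full clique.

For each of these rows, forbid to $j$ the colors of its at most $q$ neighbors through the row. If $q\ge2$ and the row is the row $h$ selected for that clique, forbid also the color of $u$ and $v$. Each row forbids at most $2q-1$ colors. So the number $a_j$ of colors forbidden to $j$ is at most $(2q-1)t_j$. By (4.6), item $j$ has at most $q(k-t_j)$ outgoing edges in $H$.

Repeatedly remove from $H$ an item $j$ that has fewer than $\ell-a_j$ remaining neighbors. Let $X$ be the set left at the end, and let $d_j$ be the number of neighbors of $j$ in $X$. Then

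$$\ell|X|\le\sum_{j\in X}(d_j+a_j)\le\sum_{j\in X}\big(2q(k-t_j)+(2q-1)t_j\big)=\ell|X|-\sum_{j\in X}t_j.$$

Hence every $j\in X$ has $t_j=a_j=0$ and $d_j=\ell$.

Brooks' theorem [5] states that a graph of maximum degree $\ell\ge3$ without a clique on $\ell+1$ vertices is $\ell$-colorable. We use it to color $X$. We then restore the removed items in reverse order. Each can be given a color that is neither forbidden nor used by a neighbor in $H$.

*Step 4: robustness.* The only monochromatic edges are the selected edges $\{u,v\}$. By (G2), it suffices to check the class of $u$ and $v$ in the corresponding row $h$.

If $q\ge2$, this class has no other item in row $h$, and $s_{hu}+s_{hv}\le1$.

If $q=1$, let $\{u',v'\}$ be the other of the two disjoint edges. Let $\omega\le\omega'$ be the lengths of the overlaps of $u,v$ and of $u',v'$. No point lies in three arcs, so the arcs of the class avoid the overlap of $u'$ and $v'$. They are pairwise disjoint except for $u$ and $v$. Their total length is therefore at most $1-\omega'+\omega\le1$. □

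For $k=2q+1$, the Steiner system in Theorem 4.4 is a projective plane of order $2q$. A formula for $R_k$ valid for all parameters would therefore decide the existence of projective planes of every even order. For large $k$, only divisibility matters.

**THEOREM 4.5.** *For every integer $q\ge1$ there is a number $k_0(q)$ with the following property. If $k\ge k_0(q)$, $\Gamma\ge2$ and $q-\frac12<\delta\le q$, then*

$$R_k=\begin{cases}\dfrac1{2kq+1}&\text{if }2q+1\text{ divides }k(k-1),\\[2mm] \dfrac1{2kq}&\text{otherwise.}\end{cases}$$

*Proof.* We use the following extension of Wilson's theorem [18], which is contained in Barber, Kühn, Lo and Osthus [3, Theorem 1.2]. For every $K\ge3$ there are $\varepsilon>0$ and $v_0$ such that the edge set of a graph on $v\ge v_0$ vertices can be partitioned into $K$-cliques, provided that:

- all degrees are at least $(1-\varepsilon)v$ and are divisible by $K-1$;
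- the number of edges is divisible by $\binom K2$.

Here $K=2q+1$, so $\binom K2=qK$ and $2q\equiv-1\pmod K$.

The complete graph on $2kq+1$ vertices has degree $k(K-1)$ and $qk(2kq+1)$ edges. The number of edges is divisible by $qK$ exactly when $K$ divides $k(k-1)$. This condition is thus necessary for the Steiner system to exist, and sufficient for large $k$. By Theorem 4.4, it remains to prove $R_k\le1/(2kq)$ when the condition fails.

Choose $t\in\{1,\dots,K-1\}$ with $t\equiv-k(k-1)\pmod K$. Split $2kq$ points into $k-t$ *short blocks* of size $2q$ and $qt$ pairs. Extend each pair to a block of size $K$ by adding $2q-1$ points. For large $k$, all $qt(2q-1)$ added points can be taken from different short blocks.

From the complete graph on the $2kq$ points, delete all edges inside the blocks chosen so far, except the $qt$ pairs themselves. An added point lies in two blocks and now has degree $2q(k-2)$. Every other point lies in one block and has degree $2q(k-1)$. The number of remaining edges is

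$$q\,\big[\,2kq(k-1)-qt(2q-1)\,\big].$$

Since $q(2q-1)\equiv1\pmod K$, the bracket is congruent to $-k(k-1)-t\equiv0$ modulo $K$.

For large $k$, the remaining edges can therefore be partitioned into $K$-cliques. Together with the earlier blocks, these cover all pairs, and each point lies in exactly $k$ blocks. Now (4.5) applies with $\ell=2kq$. □

### 4.4. The Special Case $\delta\le1$

When no weight can more than double, we obtain the exact value for every $k$.

**COROLLARY 4.6.** *For $0<\delta\le1$ and all $k\ge2$,*

$$R_k=\begin{cases}1/(2k-1)&\text{if }\Gamma=1\text{ or }\delta\le\frac12,\\ 1/(2k+1)&\text{if }\Gamma\ge2,\ \delta>\frac12\text{ and }k\equiv0,1\pmod3,\\ 1/(2k)&\text{if }\Gamma\ge2,\ \delta>\frac12\text{ and }k\equiv2\pmod3.\end{cases}$$

*Proof.* The first line follows from Theorem 4.3. For the others we use two classical facts; see [12, Chapter 1]. A system $S(2,3,v)$ exists if and only if $v\equiv1,3\pmod6$. For $v\equiv5\pmod6$, the pairs of a $v$-set can be covered exactly once by one block of size five together with blocks of size three.

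With $v=2k+1$, the first fact and Theorem 4.4 give the second line and the lower bound in the third.

For the remaining upper bound, use the second fact with $v=2k+1$, and delete one point of the large block. The other four points $a,b,c,d$ of this block lie in $k-2$ triples each, and all other points lie in $k$ blocks. Replace $\{a,b,c,d\}$ by $\{a,b,c\}$, $\{a,b,d\}$ and $\{c,d\}$. Then (4.5) applies with $\ell=2k$. □

## 5. Conclusions

We extended the exact worst-case price of robustness of [14] from one constraint to any number of constraints, each with its own uncertainty parameters. For sparse instances, the loss is controlled by the number of constraints per item, however many constraints there are in total.

All our guarantees come from partitions of a nominally feasible set into robust sets. They therefore remain valid for every nonnegative subadditive profit function, and under additional deterministic constraints that are closed under taking subsets.

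For sparse instances with $\Gamma\ge2$, $\delta>1$ and small $k$, we have not determined the exact value in general. There, Theorem 4.1 gives it within a factor $1+O(1/k)$. If $\delta>q-\frac12$, this range includes the existence problem for projective planes of even order. If $\delta\le q-\frac12$, we do not know whether the condition $k>7q$ in Theorem 4.3 is needed.
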